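# Quasi-Polynomial Solvability and Mixture Structure of the Steady State of Densely Connected Asymmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The stationary distribution of a noisy asymmetric network of $N$ binary neurons is known exactly, but only through a linear system with about $2^N$ unknowns. In this article we determine how much of this cost is necessary. We consider synchronously updated networks with bounded weights and stimuli, synaptic input normalized by the in-degree, and independent noise with a smooth positive density. Each neuron receives connections from at least a fixed fraction of the network, the connectivity matrix is otherwise arbitrary, and the stimuli are constant or periodic.

For every fixed positive noise intensity, we give a randomized algorithm that finds the steady state in time $N^{O(\log N)}$, times a polynomial in the period and the inverse error. The error is small relative to the probability of every activity pattern, even when the network needs exponential time to relax. We also prove that a mixture of polynomially many product distributions approximates the steady state in total variation.

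Finally, we show that the running time is nearly optimal for this class. Under the randomized Exponential Time Hypothesis, for a suitable fixed bound on the parameters and stimuli of polylogarithmic period, estimating one mean firing rate requires time $N^{\Omega(\log N/(\log\log N)^2)}$. Whether constant stimuli allow polynomial time remains open.

## 1 Introduction

Synaptic connections between neurons are rarely reciprocal, yet most of the theory of attractor networks assumes symmetric weights [1, 2]. Asymmetric models have been solved mainly for random weights in the limit of infinite size [3, 4, 5]. On sparse graphs they can also be treated by message-passing approximations [6].

Fasoli, Cattani and Panzeri [7] asked instead for the solution of one given finite network, with any connectivity matrix and any noise intensity. They showed that the stationary distribution is a mixture of $2^N$ product distributions, and they expressed the correlations of all orders through the mixture weights. These weights are obtained by inverting a matrix of order $2^N-1$, so the solution can be evaluated only for small circuits (see also the review [8]). For dense networks of homogeneous populations they also derived mean-field equations.

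The difficulty in passing from small to large networks is metastability. Mean-field equations locate the attractors, but do not say how the network divides its time among them. That depends on exponentially rare transitions [9], which a simulation of reasonable length never sees. In equilibrium, the energy function determines these weights directly. Dense Gibbs measures are close to mixtures of product measures [10], and Koehler, Lee and Risteski [11] gave a polynomial-time sampler that covers symmetric couplings of order $1/N$ at every fixed temperature. Out of equilibrium, Braverman, Rojas and Schneider [12] computed the invariant measures of noisy maps, but in fixed dimension. To our knowledge, no subexponential algorithm was known for general dense asymmetric networks at weak noise.

In this work we solve the model of [7] (Sec. (2)) in quasi-polynomial time whenever it is dense and has bounded parameters (SubSec. (3.1)). In SubSec. (3.2) we show that polynomially many mixture components suffice in total variation. In SubSec. (3.3) we prove a nearly matching conditional lower bound for periodically driven networks. In Sec. (4) we discuss the scope of these results. The proofs are in the Supplementary Materials.

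## 2 Materials and Methods

The membrane potentials $V_i$ and the firing rates $\nu_i\in\{0,1\}$ of $N\ge2$ neurons evolve according to

$$V_i(t+1)=\frac1{M_i}\sum_jJ_{ij}\nu_j(t)+I_i(t)+\sigma_i\mathcal B_i(t),\qquad \nu_i(t)=\mathbf 1\{V_i(t)>\theta_i\}.\tag{1}$$

Here $M_i\ge1$ is the number of connections entering neuron $i$, and self-connections are allowed. The stimuli have period $\tau$, so constant stimuli correspond to $\tau=1$. The variables $\mathcal B_i(t)$ are independent, with a fixed law whose density is positive and continuously differentiable on $\mathbb R$. Gaussian and logistic noise are examples.

We call the network **$K$-bounded** if $|J_{ij}|\le K$, $|I_i(t)-\theta_i|\le K$ and $\sigma_i\ge1/K$. We call it **dense** if in addition $M_i\ge N/K$ for all $i$. The constant $K\ge1$ may be arbitrarily large.

Let $\Phi(u)=\Pr(\mathcal B>-u)$. Let $C_K\ge1$ bound $|(\operatorname{logit}\Phi)'|$, $|(\log\Phi)''|$ and $|(\log(1-\Phi))''|$ on $[-2K^2,2K^2]$, and put

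$$W_{ij}=\frac{C_KJ_{ij}}{\sigma_iM_i},\qquad f_{t,i}(u)=\Phi\Big(\frac u{C_K}+\frac{I_i(t)-\theta_i}{\sigma_i}\Big),\qquad \ell_{t,i}=\operatorname{logit}f_{t,i}.$$

The firing rates form a Markov chain with transition matrices

$$P_t(x,y)=\prod_if_{t,i}\big((Wx)_i\big)^{y_i}\Big(1-f_{t,i}\big((Wx)_i\big)\Big)^{1-y_i}.\tag{2}$$

On the interval $\{(Wz)_i:z\in[0,1]^N\}$ we have

$$|\ell_{t,i}'|\le1,\qquad|(\log f_{t,i})''|\le1,\qquad|(\log(1-f_{t,i}))''|\le1.\tag{3}$$

Our bounds depend on the connectivity through the Frobenius norm of $W$:

$$\kappa^2=\max\big(1,\|W\|_F^2\big)\le\max\Big(1,\;C_K^2K^4\sum_i\frac1{M_i}\Big).\tag{4}$$

For dense networks, $\kappa$ is bounded independently of $N$.

We write $P_{s,t}=P_s\cdots P_{t-1}$. The **steady state** is the unique $\tau$-periodic sequence of distributions with $\pi_tP_t=\pi_{t+1}$. For $\tau=1$ it is the stationary distribution, whose entries are the mixture weights of [7].

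The notation $A=e^{\pm\eta}A'$ means $e^{-\eta}A'\le A\le e^\eta A'$ entrywise. The letters $C,c$ denote positive absolute constants that may change from line to line. We assume that $\Phi$ and $\Phi'$ can be evaluated efficiently. Singular value decomposition, strongly concave maximization and the solution of linear systems are used as standard polynomial-time subroutines.

## 3 Results

We first state the algorithmic result, then the structural one, and finally the lower bound.

### 3.1 The Steady State in Quasi-Polynomial Time

**Theorem 1.** *Given a $K$-bounded network, a time $t$ and $0<\varepsilon<1/2$, a randomized algorithm running in time*

$$(\tau/\varepsilon)^C\exp\big(C\kappa^2\log^2N\big)\tag{5}$$

*returns an integer $s=O(\log N)$, patterns $z_1,\dots,z_n\in\{0,1\}^N$ and a probability vector $\widehat F$ with the following property. With probability at least $1-\varepsilon$,*

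$$\pi_t(y)=e^{\pm\varepsilon}\sum_{k=1}^n\widehat F_k\,P_{t-s,t}(z_k,y)\qquad\text{for all }y\in\{0,1\}^N.\tag{6}$$

*For any given $y$, the number $\pi_t(y)$ can be estimated within a factor $e^{\pm\varepsilon}$, with the same bounds on time and failure probability.*

For dense networks and fixed $K$, the time (5) is $(\tau/\varepsilon)^{O(1)}N^{O(\log N)}$. By Eq. (4), for fixed $K,\tau,\varepsilon$ it remains $2^{o(N)}$ whenever $\min_iM_i\gg\log^2N$.

To sample the steady state, one draws $k$ from $\widehat F$ and runs the network from $z_k$ for $s$ steps. This gives the joint moments of the firing rates of every order, to small additive error. Because the error in Eq. (6) is relative, we also obtain the non-equilibrium potential $-\log\pi_t(y)$ of any pattern to additive error $\varepsilon$.

The proof has two parts. In Sec. (S1) we show that, after $O(\log N)$ steps, the transition matrix is entrywise close to a matrix of quasi-polynomial nonnegative rank, including its exponentially small entries. In Sec. (S2) we show that the sensitivity of a stationary distribution to relative errors is controlled by this rank, rather than by the number of states or the relaxation time.

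### 3.2 Mixtures with Polynomially Many Components

A smaller mixture suffices if the error is measured in total variation. We prove the following in Sec. (S3).

**Theorem 2.** *For every $K$-bounded network, time $t$ and $0<\varepsilon<1/2$, the distribution $\pi_{t+1}$ is within $\varepsilon$ in total variation of a mixture of at most*

$$(N/\varepsilon)^{C\kappa^2\log(2\kappa)}$$

*product distributions $P_t(z_k,\cdot)$. For Gaussian noise, the steady-state law of the membrane potentials is likewise within $\varepsilon$ of a mixture of that many Gaussians with covariance $\operatorname{diag}(\sigma_i^2)$.*

For dense networks and fixed $K$ this number is polynomial in $N/\varepsilon$. The theorem asserts that the mixture exists. The next result shows that finding it can take superpolynomial time.

### 3.3 A Lower Bound for Periodically Driven Networks

The randomized Exponential Time Hypothesis (ETH) [13] states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$.

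**Theorem 3.** *Assume the randomized ETH. There are constants $K$ and $c>0$ such that no bounded-error algorithm running in time*

$$\exp\Big(c\,\frac{\log^2N}{(\log\log N)^2}\Big)$$

*solves the following problem. The input is a fully connected $K$-bounded network with Gaussian noise and stimuli of period $\tau\le\log^6N$. The task is to estimate the firing probability of a given neuron under $\pi_0$, to additive error $1/3$.*

For this class, Theorems 1 and 3 determine the logarithm of the running time up to a factor $O((\log\log N)^2)$.

The construction, in Sec. (S4), uses rare transitions. Conditioned on one such transition, the network holds about $\log N/(\log\log N)^2$ numbers of order $\log N$ bits each. The probability of the transition then reveals the answer to a satisfiability problem of comparable total size, and a bistable population turns that probability into a firing rate.

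## 4 Discussion

We showed that the exponentially large solution of [7] can be replaced by one of quasi-polynomial size, with a small relative error, in every dense network with bounded parameters. The result needs no homogeneity or randomness of the weights, and no assumption on the attractors of the dynamics.

Out of equilibrium, the answer differs from the equilibrium one. Dense Ising models are solvable in polynomial time [11]. Dense periodically driven networks have steady states with polynomial-size approximations, but under the randomized ETH these cannot be found in polynomial time.

Several ingredients come from earlier work. Placing a grid on a few leading directions of the interaction is central to [11], and comparison with mean-field product measures is the theme of [10]. We apply these ideas to trajectories with both endpoints fixed. Random grids with normalized transition matrices were used by Rust [14]. Our perturbation lemma combines regeneration [15] with O'Cinneide's bound [16], which alone would lose a factor $2^N$; see [17] for bounds in terms of hitting probabilities. Theorem 2 combines the covering argument for dissipative attractors [18] with soft covering [19].

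The results have three limitations. First, Theorem 3 uses periodic stimuli, so the complexity for constant stimuli lies between polynomial and $N^{O(\log N)}$. Second, effective weights of order $N^{-1/2}$ give $\kappa^2$ of order $N$, and then Theorem 1 gains nothing. Third, the constants in the exponents grow as the noise weakens, and we do not claim that the algorithm is practical.

---

# Supplementary Materials

## Structure of the Supplementary Materials

In Sec. (S1) we study trajectories with fixed endpoints and factorize the transition matrix. In Sec. (S2) we prove the perturbation lemma and Theorem 1. Secs. (S3) and (S4) contain the proofs of Theorems 2 and 3.

If $\kappa^2>N$, Theorems 1 and 2 follow by using all $2^N$ states. In Secs. (S1)–(S3) we therefore assume $\kappa^2\le N$.

## S1 Factorization of the Transition Matrix

### S1.1 Preliminaries

Let $r\le4\kappa^2$ be the number of singular values of $W$ exceeding $1/2$. Let $L$ be the $r\times N$ matrix whose rows are the corresponding right singular vectors multiplied by $\kappa$. Let $R$ be $W$ with these singular values set to zero. Then

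$$\|Wv\|^2\le\|Lv\|^2+\|Rv\|^2,\qquad\|R\|\le\tfrac12,\qquad\|R\|_F\le\kappa.\tag{S1}$$

In particular, the norm $|v|_*=(\|v\|^2+\|Lv\|^2)^{1/2}$ dominates both $\|v\|$ and $\|Wv\|$.

If $v$ is a centered vector of independent Bernoulli variables, then

$$\mathbb Ee^{w\cdot v}\le e^{\|w\|^2/8},\qquad\mathbb Ee^{\|Av\|^2}\le e^{\|A\|_F^2/2}\quad\text{whenever }\|A\|\le1.\tag{S2}$$

The first inequality is Hoeffding's. For the second, write $e^{\|Av\|^2}=\mathbb E_ge^{\sqrt2g\cdot Av}$ with $g$ standard Gaussian, and apply the first. The resulting bound is $\prod_j(1-s_j^2/2)^{-1/2}\le\exp(\sum_js_j^2/2)$, where $s_j$ are the singular values of $A$.

### S1.2 Trajectories with Fixed Endpoints

Fix $s\ge2$ and endpoints $z_0=x$, $z_s=y$ in $\{0,1\}^N$. The origin of time is arbitrary. For $z=(z_1,\dots,z_{s-1})\in[0,1]^{N(s-1)}$ put

$$H(z)=\sum_{t=0}^{s-1}G_t(Wz_t,z_{t+1}),\qquad G_t(u,z')=\sum_i\Big[z'_i\log f_{t,i}(u_i)+(1-z'_i)\log\big(1-f_{t,i}(u_i)\big)\Big].$$

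The law of the binary trajectory given its endpoints is $\beta(z)=e^{H(z)}/P_{0,s}(x,y)$. Let $\mathcal S(z)$ be the entropy of the product measure with mean $z$.

A *label* is a sequence $a=(a_1,\dots,a_{s-1})$ of integer vectors in $[-N,N]^r$. The set $\mathcal L$ of labels has at most $(2N+1)^{4\kappa^2s}$ elements. Define

$$H_a(z)=H(z)-2\sum_{t=1}^{s-1}\|Lz_t-a_t\|^2.$$

By Eq. (3), the Hessian of $H_a+\mathcal S$ in a direction $v$, with $v_s=0$, is at most

$$\sum_{t=1}^{s-1}\Big(-4|v_t|_*^2+\|Wv_t\|^2+2\|Wv_t\|\,\|v_{t+1}\|\Big)\le-\sum_{t=1}^{s-1}|v_t|_*^2.$$

Thus $H_a+\mathcal S$ is strongly concave. Its maximizer $\bar z$ is interior, because the entropy has infinite slope at the boundary. With $\bar z_0=x$ and $\bar z_s=y$, it satisfies

$$\operatorname{logit}\bar z_t+4L^T(L\bar z_t-a_t)=\ell_{t-1}(W\bar z_{t-1})+W^T\partial_uG_t(W\bar z_t,\bar z_{t+1}).\tag{S3}$$

Let $\mu_a=\bigotimes_t\mu_{a,t}$ be the product measure with mean $\bar z$, and let $\mathbb E_a$ be its expectation. With $v_t=z_t-\bar z_t$ and $D_t=\operatorname{diag}\ell_t'(W\bar z_t)$, put

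$$X_{a,t}=v_{t+1}\cdot D_tWv_t+\tfrac12\|Wv_t\|^2-2\|Lv_t\|^2,\qquad1\le t<s.$$

**Lemma 1.**

1. *For every binary $z$, $\;\beta(z)\le e^{3\kappa^2s}\max_a\mu_a(z)\exp\big(\sum_tX_{a,t}\big)$.*
2. *For all $a$ and $t$, $\;\mathbb E_ae^{4X_{a,t}}\le e^{2\kappa^2}$.*
3. *For a fixed label, changing the endpoints changes $\bar z_t$ by at most $2N(2/3)^{\min(t,s-t)}$ in the norm $|\cdot|_*$.*

*Proof.* (1) The function $G_t$ is affine in its second argument. Taylor's formula and Eq. (3) therefore give

$$H_a(z)\le H_a(\bar z)+\nabla H_a(\bar z)\cdot v+\sum_tX_{a,t}.$$

We have $\nabla H_a(\bar z)=\operatorname{logit}\bar z$ and $\log\mu_a(z)=v\cdot\operatorname{logit}\bar z-\mathcal S(\bar z)$. Since $H_a\le H$, it follows that

$$e^{H_a(z)}\le e^{H(\bar z)+\mathcal S(\bar z)}\mu_a(z)\exp\Big(\sum_tX_{a,t}\Big).$$

The Gibbs variational inequality and the independence of different times under $\mu_a$ give

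$$\log P_{0,s}(x,y)\ge\mathbb E_aH+\mathcal S(\bar z)\ge H(\bar z)+\mathcal S(\bar z)-\tfrac12\sum_t\mathbb E_a\|Wv_t\|^2.$$

The subtracted term is at most $\kappa^2s/8$. Finally, given $z$, choose $a_t$ by rounding $Lz_t$, whose norm is at most $\kappa\sqrt N\le N$. Then $H(z)\le H_a(z)+2\kappa^2s$. Combining these bounds proves the claim.

(2) Integrate $v_{t+1}$ first, and then use Eqs. (S1) and (S2):

$$\mathbb E_ae^{4X_{a,t}}\le\mathbb E_ae^{4\|Wv_t\|^2-8\|Lv_t\|^2}\le\mathbb E_ae^{\|2Rv_t\|^2}\le e^{2\kappa^2}.$$

(3) Let $w_t$ be the difference of the two maximizers, and let $e_t=|w_t|_*\le2N$. Subtract the two instances of Eq. (S3) and take the inner product with $w_t$. The derivative of the logit is at least 4, and $\partial_uG_t$ is 1-Lipschitz in each argument. Hence

$$4e_t^2\le e_te_{t-1}+e_t^2+e_te_{t+1}.$$

So $e_t\le\frac23\max(e_{t-1},e_{t+1})$, and we iterate. ∎

### S1.3 Sampling the Intermediate State

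Fix $m=\lceil C\log N\rceil$ with $C$ large. Then put $\Gamma=\exp(C'\kappa^2\log^2N)$, with $C'$ a sufficiently large absolute constant.

**Lemma 2.** *Let $0<\eta,\delta\le1/2$.*

1. *For $s\le4m$, any entry of $P_{t,t+s}$ can be estimated within a factor $e^{\pm\eta}$, with probability $1-\delta$, in time $\Gamma/(\eta^2\delta)$.*
2. *For each $t$ there is a positive distribution $q_t$ on $\{0,1\}^N$ that can be sampled and evaluated in time $\Gamma$ and has the following property. If $z^1,\dots,z^n$ are independent samples from $q_t$ and $n\ge\Gamma/(\eta\delta)^2$, then with probability at least $1-\delta$,*

$$P_{t-m,t+m}(x,y)=e^{\pm\eta}\sum_{k=1}^n\frac{P_{t-m,t}(x,z^k)\,P_{t,t+m}(z^k,y)}{n\,q_t(z^k)}\qquad\text{for all }x,y.\tag{S4}$$

*Proof.* (1) The case $s=1$ is Eq. (2). Otherwise let $q=|\mathcal L|^{-1}\sum_a\mu_a$. For $z\sim q$, the ratio $e^{H(z)}/q(z)$ is an unbiased estimator of the entry.

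Under $\mu_a$, the variables $X_{a,t}$ with even $t$ are independent, and so are those with odd $t$. The Cauchy–Schwarz inequality and Lemma 1(2) give $\mathbb E_a\exp(2\sum_tX_{a,t})\le e^{\kappa^2s}$. By Lemma 1(1), the relative second moment of the estimator is

$$\sum_z\frac{\beta(z)^2}{q(z)}\le|\mathcal L|^2e^{7\kappa^2s}=e^{O(\kappa^2\log^2N)}.$$

Averaging independent copies and applying Chebyshev's inequality proves the claim.

(2) Shift time so that $t=m$, and take $s=2m$. Let $\beta_{x,y}$ be the marginal law of $z_m$ under $\beta$. Sum the bound of Lemma 1(1) over all times other than $m$, and apply the same even–odd argument conditionally on $z_m$. Only $X_{a,m-1}$ and $X_{a,m}$ depend on $z_m$, and they are independent given $z_m$. Thus

$$\beta_{x,y}(z_m)\le e^{C\kappa^2m}\sum_a\mu_{a,m}(z_m)\Psi_a(z_m),\qquad\Psi_a(z_m)^2=\mathbb E_a\big[e^{2X_{a,m-1}+2X_{a,m}}\,\big|\,z_m\big].$$

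Now replace both endpoints by the zero pattern. By Lemma 1(3), Eq. (S3) and $|\ell''|\le2$, this changes each of

$$X_{a,m-1},\qquad X_{a,m},\qquad\log\mu_{a,j}\quad(|j-m|\le1)$$

by at most $N^{O(1)}(2/3)^m\le1$, uniformly in $z$. At the cost of a constant factor, the bound therefore holds for all $x,y$ with the quantities $\mu^0_{a,m}$ and $\Psi_a^0$ computed for zero endpoints.

Take $q_m=|\mathcal L|^{-1}\sum_a\mu^0_{a,m}$. Lemma 1(2) gives $\sum_z\mu^0_{a,m}(z)\Psi^0_a(z)^2\le e^{2\kappa^2}$. By Cauchy–Schwarz,

$$\sum_z\frac{\max_{x,y}\beta_{x,y}(z)^2}{q_m(z)}\le|\mathcal L|^2e^{C\kappa^2m}.$$

We now use symmetrization and the maximal inequality for Rademacher sums, over the $4^N$ pairs $(x,y)$:

$$\mathbb E\max_{x,y}\Big|\frac1n\sum_k\frac{\beta_{x,y}(z^k)}{q_m(z^k)}-1\Big|\le C\Big(\frac{N|\mathcal L|^2e^{C\kappa^2m}}n\Big)^{1/2}.$$

Since $\beta_{x,y}(z)=P_{0,m}(x,z)P_{m,2m}(z,y)/P_{0,2m}(x,y)$, Markov's inequality gives Eq. (S4).

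In both parts, constructing the sampling distribution takes one strongly concave maximization per label. It suffices to obtain the logits from Eq. (S3) to precision $1/(Ns)$, since this changes the sampling probabilities by a bounded factor. ∎

## S2 Computation of the Steady State

### S2.1 Sensitivity of the Stationary Distribution

The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. We use the following form of O'Cinneide's bound [16], which also follows from the Markov chain tree theorem. If two positive stochastic matrices of order $n_0$ agree within a factor $e^{\pm\eta}$, then their stationary distributions agree within a factor $e^{\pm2n_0\eta}$.

**Lemma 3.** *Let $Q$ be a positive stochastic matrix. Suppose that $Q(x,y)\le e^bQ(x',y)$ for all $x,x',y$, where $b\ge1$. Suppose also that $Q$ agrees within a factor $e^{\pm1/3}$ with a matrix of nonnegative rank at most $n_0$. If $Q'=e^{\pm\eta}Q$ is stochastic and $\eta\le c$, then the stationary distributions satisfy $\pi'=e^{\pm Cn_0b\eta}\pi$.*

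*Proof.* Rescale the low-rank matrix to obtain $A$ with $Q/4\le A\le Q/2$. Write $A=\sum_{k\le n_0}f_kg_k$, with nonzero columns $f_k\ge0$ and probability rows $g_k$. Put $B=Q-A$ and $B'=Q'-A$. Then $Q/2\le B\le3Q/4$ and $B'=e^{\pm5\eta}B$.

Fix $x,y$ and let $w_j=B^j(x,y)$. For $j\ge1$,

$$w_j\le(3/4)^jQ^j(x,y)\le(3/4)^je^bQ(x,y)\le2e^b(3/4)^jw_1.$$

If $j\ge0$ is drawn with probability proportional to $w_j$, then $\mathbb Ee^{j/5}\le Ce^b$. Jensen's inequality gives $\mathbb Ee^{5\eta j}\le e^{Cb\eta}$ and $\mathbb Ee^{-5\eta j}\ge e^{-Cb\eta}$. Therefore

$$(\mathrm{Id}-B')^{-1}=e^{\pm Cb\eta}(\mathrm{Id}-B)^{-1}.\tag{S5}$$

The matrix $T_{kl}=g_k(\mathrm{Id}-B)^{-1}f_l$ is positive. It is stochastic because $\sum_lf_l=(\mathrm{Id}-B)\mathbf 1$. Moreover $\pi(\mathrm{Id}-B)=\pi A$, so

$$\pi=\sum_k(\pi f_k)\,g_k(\mathrm{Id}-B)^{-1},\tag{S6}$$

and $(\pi f_k)_k$ is proportional to the stationary distribution of $T$. The same statements hold for $Q'$, with the same $f_k$ and $g_k$.

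By Eq. (S5), $T'=e^{\pm Cb\eta}T$. Apply O'Cinneide's bound to $T$ and $T'$, substitute in Eq. (S6), and normalize. ∎

### S2.2 Proof of Theorem 1

Apply Lemma 2(2) with $\eta=1/10$ and $\delta=1/2$. It shows that every transition matrix over at least $2m$ steps agrees within $e^{\pm1/10}$ with a matrix of nonnegative rank at most $n_0=\lceil400\Gamma\rceil$.

Eq. (3) implies that $\log f_{t,i}$ and $\log(1-f_{t,i})$ are 1-Lipschitz. Since $\|W(x-x')\|_1\le\kappa N$, any two rows of a transition matrix agree within $e^{\pm\kappa N}$. Put $b=\kappa N+1$, and choose

$$\eta=\frac{\varepsilon}{Cn_0b\tau}$$

with $C$ large. The rank $n_0$ was fixed before $\eta$ and does not depend on it.

Let $\Theta$ be the least multiple of $\tau$ that is at least $2m$. Choose times $0=t_0<\dots<t_h=\Theta$ with gaps between $2m$ and $4m$, so that $h\le\tau$. Shift the origin of time so that the requested time is $s=t_1-m$.

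At each $t_j$ with $j<h$, draw $n$ samples $z_j^k$ as in Lemma 2(2), with accuracy $\eta$ and failure probability $\varepsilon/(2\tau)$. At $t_h$ reuse the samples from $t_0$. Assume that Eq. (S4) holds at all these times.

Let $U_j$ be the stochastic matrix obtained by normalizing the rows of

$$(x,k)\longmapsto\frac{P_{t_j-m,t_j}(x,z_j^k)}{n\,q_{t_j}(z_j^k)}.$$

Summing Eq. (S4) over $y$ shows that the normalizing factors are $e^{\pm\eta}$. Define also $Y_j(k,y)=P_{t_j,t_{j+1}-m}(z_j^k,y)$. Then

$$U_jY_j=e^{\pm2\eta}P_{t_j-m,t_{j+1}-m}.\tag{S7}$$

The $n\times n$ stochastic matrices $T_j=Y_jU_{j+1}$ satisfy

$$T_j(k,l)=e^{\pm\eta}\,\frac{P_{t_j,t_{j+1}}(z_j^k,z_{j+1}^l)}{n\,q_{t_{j+1}}(z_{j+1}^l)}.\tag{S8}$$

Let $F$ be the stationary distribution of $T=T_0\cdots T_{h-1}$. Then $FY_0$ is stationary for the stochastic matrix

$$(U_1Y_1)\cdots(U_{h-1}Y_{h-1})(U_0Y_0).$$

By Eq. (S7), this matrix is $e^{\pm2h\eta}P_{s,s+\Theta}$. Lemma 3, applied to $P_{s,s+\Theta}$, gives $FY_0=e^{\pm\varepsilon/2}\pi_s$.

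The algorithm estimates the fractions in Eq. (S8) by Lemma 2(1), each with accuracy $\eta$ and failure probability $\varepsilon/(2hn^2)$. It normalizes the rows to obtain $\widehat T_j=e^{\pm4\eta}T_j$. It then solves for the stationary distribution $\widehat F$ of $\widehat T_0\cdots\widehat T_{h-1}$.

By Eq. (S8), $T_0$ satisfies both hypotheses of Lemma 3 with the same $n_0$ and $b$, and hence so does $T$. Thus $\widehat F=e^{\pm\varepsilon/2}F$. This proves Eq. (6) with $z_k=z_0^k$.

The total cost is polynomial in $\Gamma\tau/\varepsilon$. To estimate a given $\pi_t(y)$, run the algorithm with $\varepsilon/2$ and apply Lemma 2(1) to each term of Eq. (6). ∎

## S3 Proof of Theorem 2

In the steady state let $u_t=W\nu(t)$, and write $u_{t+1}=Wf_t(u_t)+\zeta_t$. By Eq. (S2), $\mathbb E\exp(\|\zeta_t\|^2/\kappa^2)\le2$. Put $k=\lceil\log_2N\rceil$ and $\rho^2=\kappa^2\log(8k/\varepsilon)$. With probability at least $1-\varepsilon/4$, the $k$ noise terms preceding time $t$ all have norm at most $\rho$.

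The map $f_t$ is $\frac14$-Lipschitz. A set of diameter $\delta$ is therefore mapped by $Lf_t$ into an $r$-dimensional ball of radius $\kappa\delta/4$. That ball is covered by $(5\kappa)^r$ balls of radius $\delta/8$. By Eq. (S1), each resulting piece of the set has an image under $Wf_t$ of diameter at most $\delta/2$. Adding the noise gives diameter at most $\delta/2+2\rho$.

Start from $W[0,1]^N$, whose diameter is at most $N$, and iterate $k$ times. We obtain $n_1\le(5\kappa)^{rk}$ cells of diameter at most $5\rho$, whose union contains $u_t$ with probability at least $1-\varepsilon/4$.

Let $p_u$ be the conditional law of $\nu(t+1)$ given $u_t=u$. For Gaussian noise it may instead be the conditional density of $V(t+1)$. In either case, a coordinatewise calculation gives

$$\int p_u^2/p_{u'}\le e^{\|u-u'\|^2}.$$

Let $q$ be the uniform mixture of the laws $p_{u'}$, with one representative $u'$ from each cell. Then $\int p_u^2/q\le n_1e^{25\rho^2}$ on the union of the cells.

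Condition $u_t$ on this union, which costs at most $\varepsilon/4$ in total variation. For $n$ independent samples $u^j$ of the conditioned law, Cauchy–Schwarz gives

$$\mathbb E\Big\|\frac1n\sum_jp_{u^j}-\mathbb Ep_{u^1}\Big\|_1\le\Big(\frac{n_1e^{25\rho^2}}n\Big)^{1/2}.$$

The choice $n=\lceil n_1e^{25\rho^2}/\varepsilon^2\rceil$ proves the theorem. ∎

## S4 Proof of Theorem 3

The notation of this section is independent of that in Secs. (S1)–(S3).

### S4.1 A Vector Partition Problem

By the sparsification lemma [13], the randomized ETH gives a lower bound exponential in the number of variables plus clauses. The standard reduction to not-all-equal 3-SAT has linear size. With truth values $\pm1$, three literals are not all equal exactly when $l_1+l_2+l_3+b=0$ for some new sign $b$. We obtain at most $n$ homogeneous equations in $n$ signs, with $n$ linear in the size of the formula.

Put $d=\lceil\sqrt n/\log n\rceil$. Divide the equations evenly into $d$ groups, and add those in each group with weights $1,5,5^2,\dots$. Each left-hand side is an integer in $[-4,4]$, so a weighted sum vanishes only if all its terms do. This gives $n$ vectors in $\mathbb Z^d$ that have a vanishing signed sum exactly when the formula is satisfiable.

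Insert zero vectors to obtain a list $\mathbf c=(c_1,\dots,c_R)$, with $R=n^2$ and $c_k=0$ unless $n$ divides $k$. Define

$$\mathcal E(\mathbf c)=\max_{b\in[-1,1]^R}\Big[\sum_kb_k^2\|c_k\|^2-\frac1R\Big\|\sum_kb_kc_k\Big\|^2\Big].$$

The bracket is a nonnegative quadratic form, so the maximum is attained at a vector of signs. With $E_0=\sum_k\|c_k\|^2$, we get

$$\mathcal E(\mathbf c)=E_0\ \text{ if the formula is satisfiable},\qquad\mathcal E(\mathbf c)\le E_0-1/R\ \text{ otherwise}.\tag{S9}$$

Throughout, $n$ is large. Set

$$p=n^{-20},\qquad T=\lceil25\log_4n\rceil,\qquad D=2dT.$$

Choose a multiple $N_0$ of $dRD$ with $\log N_0\sim C_0\sqrt n\log n$, and set

$$\rho=N_0^{-1/3},\qquad\gamma=N_0^{-1/10}.$$

The letter $B$ denotes positive quantities, changing from line to line, that are at most $e^{O(\sqrt n\log n)}$ with an implied constant independent of $C_0$. Thus $\|c_k\|$, $D^D$ and fixed powers of $n$ are all at most $B$. We fix $C_0$ so large that every $B$ below is at most $N_0^{1/100}$. Quantities of size $2^{-\Omega(n)}$ are called *negligible*. They are smaller than every fixed power of $1/N_0$.

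### S4.2 Populations and Their Action

Take $\sigma_i=1$, $\theta_i=0$ and $M_i=N$. A *population of size $\lambda$* consists of $\lambda N_0$ neurons with a common input $u$. Its *activity* is the average of $2\nu_i-1$. At the next step the activity has mean $\varphi(u)=\operatorname{erf}(u/\sqrt2)$.

Each input will be a fixed linear combination of activities plus a bounded periodic stimulus. A coefficient $A$ on a population of size $\lambda$ requires weights $2AN/(\lambda N_0)$. In our construction $A=O(\lambda)$ and the sizes sum to $O(1)$. Hence $N\asymp N_0$, and the network is $K$-bounded for an absolute constant $K$.

Define

$$\Lambda(q,u)=\log\big(\cosh q+\varphi(u)\sinh q\big),\qquad\mathcal I(m,u)=\sup_q\,[qm-\Lambda(q,u)].$$

Subscripts on $\Lambda$ denote derivatives. The function $\mathcal I$ is the relative entropy between the laws on $\{\pm1\}$ with means $m$ and $\varphi(u)$. For bounded $q,u$ it satisfies

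$$\mathcal I(m,u)\ge\tfrac12\big(m-\varphi(u)\big)^2,\qquad0\le\mathcal I(m,u)-qm+\Lambda(q,u)\le C\big(m-\Lambda_q(q,u)\big)^2.\tag{S10}$$

We also use that $\Lambda(q,u)=q\varphi(u)+O(q^2)$, and likewise for its derivatives in $u$. For $q\ge0$, the function $\Lambda(q,\cdot)$ is concave on $u\ge0$.

The *action* of a path of activities is

$$\mathcal A=\sum_t\sum_{\text{populations}}\lambda\,\mathcal I(m_{t+1},u_t).$$

There will be $n^{O(1)}$ populations and steps. By the standard binomial estimates, there are $\exp(n^{O(1)})$ paths, and each has probability $\exp(-N_0\mathcal A\pm n^{O(1)})$. Rounding a real-valued path to attainable activities changes $\mathcal A$ by at most $n^{O(1)}/N_0$.

### S4.3 The Device

We build a subnetwork whose probability of success in one period encodes $\mathcal E(\mathbf c)$. It has a signal part, detectors that read the signal, and an accumulator that sums the detectors. Success requires a rare fluctuation of the accumulator. Conditioning on success rewards certain signal paths, and this reward will cancel the cost of storing numbers in the signal part.

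The step from time $t$ to $t+1$ is called step $t$. Put $t_1=2n+RdT$, $t_2=t_1+n$ and $\tau=t_2+2\le n^3$. The period has four phases.

| Phase | Steps |
|---|---|
| Reset | $0\le t<2n$ |
| Work | $2n\le t\le t_1$ |
| Test | $t_1<t<t_2$ |
| Readout | $t_2\le t<\tau$ |

The work phase consists of $R$ *rounds*, each of $d$ *cycles* of $T$ steps, followed by one spare step. The action of the device is summed over $0\le t<t_2$. Its stimuli during readout are set to zero.

**Amplifier.** Four populations of size 1 receive the inputs $ay$, $ay$, $-ay+h$ and $-ay-h$. Here $y$ is the sum of their activities, and $a=1/(\varphi'(0)-\varphi'(1))$. The next value of $y$ has mean

$$f_h(y)=2\varphi(ay)-\varphi(ay+h)-\varphi(ay-h).$$

Thus $f_0=0$ and $f_1(y)=2y+O(|y|^3)$. We take $h=1$ in steps $2,\dots,T$ of each cycle, and $h=0$ at all other times. Put

$$\mu=\sum_{i=1}^T4^{T-i}\varsigma_i^2\asymp n^{25},$$

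where $\varsigma_i^2=4-2\varphi(h)^2$ is evaluated at step $i$ of a cycle.

**Delay line.** Populations $1,\dots,D$ have size $1/D$ and activities $x_j$. Population $j$ receives $x_{j-1}/(D\varphi'(0))$, where $x_0=y$. Up to an error bounded below, $D^jx_j(t)$ equals $y_{t-j}$.

For $1\le k<R$, let $Y_k\in\mathbb R^d$ list the values of $y$ at the ends of the cycles of round $k$. Set $Y_0=Y_R=0$ by convention. At the end of round $k$, replace each $y_{t-j}$ in $Y_k-Y_{k-1}$ by $D^jx_j(t)$. Call the result $Z_k$. It is a linear function of the current activities.

**Sign generator.** Put $g=3/\varphi'(1)$. Choose a constant $U>2g+28$ such that $g\varphi'(u)\le1/3$ for $u\ge U-2g-28$. A population of size 1 has activity $b$ and input $gb+h$. For $h=0$, its mean dynamics has an unstable fixed point at 0 and stable fixed points $\pm b^*$. For $h=U$, it contracts to a fixed point $b^\circ$.

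In each successive group of $n$ rounds, we apply $h=U$ for $n$ steps and then $h=-gb^\circ$ for one step. At all other times $h=0$, so each group ends with at least $n$ steps at $h=0$. Let $b_k$ be the value of $b/b^*$ at the end of round $k$.

**Reference inputs and tilts.** Let $u_\circ\in(1,U)$ solve $g\Lambda_u(p,u_\circ)=p$, so that $g\varphi'(u_\circ)=1+O(p)$. Set $u_t^*=U$, $u_\circ$ and $1$ in the reset, work and test phases respectively.

Define positive numbers $p_t$ by setting $p_t=p$ for $2n\le t\le t_1+1$ and extending in both directions through

$$p_t=g\Lambda_u(p_{t+1},u_t^*).\tag{S11}$$

Put $q_t=p_t/g$. Since $g\varphi'(U)\le1/3$ and $g\varphi'(1)=3$, the numbers $p_t$ at least halve with each step away from the work phase. They are negligible for $t\le n$ and for $t=t_2$.

**Detectors.** A detector is a pair of populations, each of size $\lambda$, with inputs $h+v$ and $h-v$. Here $v$ is a linear function of the signal activities. Its *reward* at step $t$, with $q=q_{t+1}$, is

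$$\lambda\big[\Lambda(q,h+v)+\Lambda(q,h-v)-2\Lambda(q,h)\big]=\lambda\Big[\Lambda_{uu}(q,h)v^2+\tfrac1{12}\Lambda_{uuuu}(q,h)v^4+O(qv^6)\Big].$$

To tune the rewards we use $\varphi''=-u\varphi'$, $\varphi'''=(u^2-1)\varphi'$ and $\varphi^{(4)}=(3u-u^3)\varphi'$.

There are two *main detectors*. The first has $\lambda=1$, $v=2y$ and $h=-1/2$. The second has $\lambda=4$, $v=y$ and $h=1/2+o(1)$. Since $\varphi'''(1/2)\ne0$, the second stimulus can be chosen so that the total coefficient of $y^2$ equals any prescribed $\alpha_t=o(q)$. We take $\alpha_t=1/(2\mu)$ when time $t$ ends a cycle, and $\alpha_t=0$ otherwise. For $y=o(1)$, their total reward is

$$\alpha_ty^2-\big(\varphi^{(4)}(1/2)+o(1)\big)\,q\,y^4,\qquad\text{where }\varphi^{(4)}(1/2)>0.\tag{S12}$$

There are also $2dR$ *weak detectors*, each with $\lambda=1/(dR)$. For every $k$ there is one for each coordinate of $\rho b_kc_k$ and one for each coordinate of $Z_k-\rho b_kc_k$. Regard this coordinate as a linear form $\omega$ in the current activities, and take $v=p^{-1}\sqrt{\gamma/\lambda}\,\omega$. The coefficients of $v$ are at most $B\sqrt\gamma$, which is admissible.

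We choose the stimulus of each weak detector near 0. At the end of round $k$ we require $\Lambda_{uu}(q,h)=p^2$ for the first kind and $-p^2$ for the second. At all other times we require $\Lambda_{uu}(q,h)=0$. These choices exist because $\varphi''(0)=0$ and $\varphi'''(0)\neq0$. The quadratic parts of the rewards then sum to $\gamma\mathcal Q$, where

$$\mathcal Q=\sum_{k=1}^R\Big(\|\rho b_kc_k\|^2-\|Z_k-\rho b_kc_k\|^2\Big).\tag{S13}$$

The remainder is $O(B\gamma^2\omega^4)$ for each detector and step.

**Accumulator.** Let $r_t=\sum\lambda m_t$, summed over all detector populations, so that $|r_t|\le14$. The *reference activity* of a detector population is $m^*_{t+1}=\Lambda_q(q_{t+1},h)$, where $h$ is its stimulus at step $t$. Let $r_t^*$ be the corresponding value of $r_t$. Put $s_{t+1}^*=\Lambda_q(p_{t+1},u_t^*)$ and $s_0^*=r_0^*=0$.

The accumulator has size 1, activity $s_t$ and input

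$$u_t=u_t^*+\Delta_t,\qquad\Delta_t=g(s_t-s_t^*)+r_t-r_t^*.$$

Define the reference action

$$\mathcal A_*=\sum_t\Big[\mathcal I(s^*_{t+1},u_t^*)+\sum_{\text{detector populations}}\lambda\,\mathcal I(m^*_{t+1},h)\Big].$$

It satisfies $cp^2\le\mathcal A_*\le C\tau p^2\le Cn^{-37}$. It does not depend on $\mathbf c$, which enters only through the linear forms $v$.

### S4.4 The Probability of Success

**Lemma 4.** *Let $c_k\in\mathbb R^d$ satisfy $\|c_k\|\le B$, with $c_k=0$ unless $n$ divides $k$. For $\vartheta\in\{1/4,1/2\}$, uniformly over the initial state,*

$$\Pr(s_{t_2}>\vartheta)=\exp\Big(-N_0\Big[\mathcal A_*-\gamma\rho^2\big(\mathcal E(\mathbf c)+o(1/R)\big)\Big]\Big).$$

*Proof.* By SubSec. (S4.2), it suffices to find the least action of a successful path up to an error $o(\gamma\rho^2/R)$. Steps 1–4 give the lower bound on the action, and Step 5 gives a matching path.

For the lower bound, consider a path with $s_{t_2}>1/4$. Since $\mathcal E\ge0$, we may assume $\mathcal A\le\mathcal A_*$. Let $\mathcal A_1$ be the action of the amplifier during the cycles, and $\mathcal A_2$ the remaining action of the signal part. Put $M=\max_{2n\le t\le t_1}|y_t|$.

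*Step 1: the accumulator input stays nonnegative.* By Eq. (S10), the deviations $\xi=m_{t+1}-\varphi(u_t)$ of all populations satisfy $\sum\lambda\xi^2\le2\mathcal A$. Induction along each cycle gives

$$|y_t|=O\big(2^T\sqrt{\mathcal A}\big)=O(n^{-6})\qquad(t\ge1).$$

The terms linear in $v$ cancel within each detector, so $r_t-r_t^*=O(n^{-12})$ for $t\ge2$. Therefore, for $t\ge1$,

$$\Delta_{t+1}=g\big[\varphi(u_t^*+\Delta_t)-\varphi(u_t^*)\big]+O(n^{-12}).$$

In the reset phase $u_t>0$ by the choice of $U$. The map contracts by a factor $1/3$, so $\Delta_{2n}=O(n^{-12})$. In the work phase the map is $\Delta\mapsto(1+O(p))\Delta+O(\Delta^2+n^{-12})$. Hence $\Delta_t=O(n^{-9})$ throughout that phase, and again $u_t>0$.

If $u_t<0$ at a test step, then $\Delta_{t+1}\le-g\varphi(1)+o(1)<-2$. The input would then stay negative, giving $s_{t_2}\le o(1)$. This contradicts success, so $u_t\ge0$ at every step.

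*Step 2: the accumulator and the detectors.* Eq. (S10), concavity and Eq. (S11) give

$$\mathcal I(s_{t+1},u_t)\ge\mathcal I(s_{t+1}^*,u_t^*)+p_{t+1}(s_{t+1}-s_{t+1}^*)-p_t(s_t-s_t^*)-q_t(r_t-r_t^*).$$

Let $\mathcal R_t$ be the total reward at step $t$. For the detector populations, Eq. (S10) gives

$$\sum\lambda\,\mathcal I(m_{t+1},h\pm v)\ge\sum\lambda\,\mathcal I(m^*_{t+1},h)+q_{t+1}(r_{t+1}-r_{t+1}^*)-\mathcal R_t.$$

On summing over $t$, the linear terms telescope to negligible boundary terms. With $\mathcal R=\sum_t\mathcal R_t$, we obtain

$$\mathcal A\ge\mathcal A_*+\mathcal A_1+\mathcal A_2-\mathcal R-2^{-\Omega(n)}.\tag{S14}$$

*Step 3: the amplifier.* Consider the least one-step action that takes $y$ to $f_h(y)+\xi$. It is the Legendre transform of a sum of four functions $\Lambda$, and so is smooth near $(y,\xi)=(0,0)$. It vanishes to second order at $\xi=0$, and is invariant under $(y,\xi)\mapsto(-y,-\xi)$. At step $i$ of a cycle it therefore equals

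$$\frac{\xi^2}{2\varsigma_i^2}\big(1+O(y^2+\xi^2)\big).\tag{S15}$$

The value at the end of a cycle is $y_{\rm end}=\sum_i2^{T-i}(1+O(TM^2))\xi_i$. By Cauchy–Schwarz, the action of the cycle is at least $(1-O(TM^2))\,y_{\rm end}^2/(2\mu)$. Summing over the cycles gives

$$\mathcal A_1\ge\frac1{2\mu}\sum y_{\rm end}^2-O(\tau M^4/\mu),\qquad\text{where }\tau/\mu=o(p).\tag{S16}$$

*Step 4: the rewards.* Rewards at steps $t<n$ are negligible. For $t\ge n$, the delay line no longer depends directly on the initial state, since $D=o(n)$. Its recursion is

$$x_j(t+1)=x_{j-1}(t)/D+O\big(|x_{j-1}(t)|^3+\sqrt{D\mathcal A_2}\big).$$

Also $|y_t|\le M+C\sqrt{\mathcal A_2}$ for $t\ge1$. It follows that, for $t\ge n$,

$$|D^jx_j(t)-y_{t-j}|\le B\big(M^3+\sqrt{\mathcal A_2}\big),\qquad|\omega|\le B\big(M+\sqrt{\mathcal A_2}+\rho\big).\tag{S17}$$

Eqs. (S12) and (S13) now give

$$\mathcal R=\frac1{2\mu}\sum y_{\rm end}^2-\sum_{t\ge n}\Theta(q_{t+1})\,y_t^4+\gamma\mathcal Q+O\big(B\gamma^2(M^4+\mathcal A_2+\rho^4)\big).\tag{S18}$$

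The sum of quartic terms is at least $cpM^4$.

Since $Y_0=Y_R=0$, Eq. (S17) gives $\|\sum_kZ_k\|\le B(M^3+\sqrt{\mathcal A_2})$. At zero stimulus, the mean dynamics of the sign generator contracts $(|b|-b^*)_+$ by a fixed factor. Hence $|b_k|\le1+C\sqrt{\mathcal A_2}+2^{-\Omega(n)}$ whenever $c_k\ne0$. We combine these bounds with

$$\sum_k\|Z_k-\rho b_kc_k\|^2\ge\frac1R\Big\|\sum_kZ_k-\rho\sum_kb_kc_k\Big\|^2$$

to obtain

$$\mathcal Q\le\rho^2\mathcal E(\mathbf c)+B\rho\big(M^3+\sqrt{\mathcal A_2}\big)+2^{-\Omega(n)}.$$

Substitute this and Eqs. (S16) and (S18) in Eq. (S14). Since $B\gamma^2=o(p)$,

$$\mathcal A\ge\mathcal A_*-\gamma\rho^2\mathcal E(\mathbf c)+\big(cpM^4-B\gamma\rho M^3\big)+\big(\tfrac12\mathcal A_2-B\gamma\rho\sqrt{\mathcal A_2}\big)-B\gamma^2\rho^4.$$

Minimizing over $M$ and $\mathcal A_2$ gives

$$\mathcal A\ge\mathcal A_*-\gamma\rho^2\mathcal E(\mathbf c)-B\gamma^2\rho^2.$$

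The last term is $o(\gamma\rho^2/R)$, as required.

*Step 5: a matching path.* We construct a real-valued path, which can then be rounded. Let $\beta_k\in\{\pm1\}$ attain $\mathcal E(\mathbf c)$, and put $\bar c=R^{-1}\sum_k\beta_kc_k$. Prescribe

$$Y_k-Y_{k-1}=\rho(\beta_kc_k-\bar c).$$

This is consistent with $Y_0=Y_R=0$.

In each cycle, let $y$ follow the linearized recursion with increments $\xi_i=2^{T-i}\varsigma_i^2y_{\rm end}/\mu$, and choose the four activities to minimize the action. Then $M\le B\rho$, and Eq. (S15) gives

$$\mathcal A_1=\frac1{2\mu}\sum y_{\rm end}^2+O(B\rho^4).$$

At each step with stimulus $-gb^\circ$, the next mean of the sign generator is negligible. Place its activity at $\pm1/N_0$, with the sign required at the end of that group of rounds. At all other times, let the signal part follow its mean dynamics.

Since $\log N_0=o(n)$, the difference $b_k-\beta_k$ is negligible whenever $c_k\ne0$. Moreover $\mathcal A_2=O(n/N_0^2)$. Eqs. (S17) and (S18) give

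$$\mathcal R-\mathcal A_1-\mathcal A_2=\gamma\rho^2\mathcal E(\mathbf c)+O(B\rho^4).$$

The detectors and the accumulator follow their mean dynamics for the first $n$ steps. This costs no action, and contraction gives $\Delta_n=O(B\rho^2)$. The contribution of these steps to $\mathcal A_*$ is negligible.

For $t\ge n$, set $s_{t+1}=s_{t+1}^*$, and set the two activities of each detector to

$$m^*_{t+1}\pm\Lambda_{qu}(q_{t+1},h)\,v.$$

Then $r_{t+1}=r^*_{t+1}$ and $\Delta_{t+1}=0$. By Eq. (S10), the inequalities of Step 2 are equalities up to $O(\Delta_t^2+\sum\lambda v^4)=O(B\rho^4)$. Hence

$$\mathcal A=\mathcal A_*-\gamma\rho^2\mathcal E(\mathbf c)+O(B\rho^4).$$

This path ends at $s_{t_2}=\varphi(1)+o(1)>1/2$. Both $B\rho^4$ and the rounding error are $o(\gamma\rho^2/R)$. ∎

### S4.5 From the Probability of Success to a Firing Rate

Take two devices with no connections between them. The first, with output $s$, is built for $\mathbf c$. The second, with output $s'$, is built for a list $\mathbf c'$ with exactly two nonzero vectors. These are equal, and are scaled so that $\mathcal E(\mathbf c')=E_0-1/(2R)$.

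Add three populations of size 1, with activities $o$, $o'$ and $w$. Let $G$ be a large constant.

- The population $o$ receives $G(s-3/8)$ at step $t_2$, and $G(s-2)$ at all other steps.
- The population $o'$ reads $s'$ in the same way.
- The population $w$ receives $G(w+o-o')$.

Consider one period and the step preceding it. Outside an event of probability $e^{-cN_0}$, each of these three activities is within $0.1$ of the sign of its input whenever that input has magnitude at least $G/8$. Outside that event, two facts follow:

- If $w_0\ge0.9$ and $s'_{t_2}\le1/4$, then $w_\tau\ge0.9$.
- If $s_{t_2}>1/2$ and $s'_{t_2}\le1/4$, then $w_\tau\ge0.9$, whatever the value of $w_0$.

In the steady state, the probabilities of entering and leaving $\{w\ge0.9\}$ over one period are equal. The devices evolve independently given their initial states, and $\Pr(s'_{t_2}>1/4)=o(1)$ by Lemma 4. Therefore

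$$\pi_0(w<0.9)\le2\,\frac{\max\Pr(s'_{t_2}>1/4)+2e^{-cN_0}}{\min\Pr(s_{t_2}>1/2)},$$

where the extrema are over initial states.

If the formula is satisfiable, Eq. (S9) gives $\mathcal E(\mathbf c)-\mathcal E(\mathbf c')=1/(2R)$. Since $\mathcal A_*=o(1)$ and $N_0\gamma\rho^2/R\to\infty$, Lemma 4 shows that the right-hand side tends to zero. If the formula is unsatisfiable, exchanging the two devices gives $\pi_0(w>-0.9)\to0$. By exchangeability, a neuron of the population $w$ fires with probability above $0.94$ in the first case and below $0.06$ in the second.

Finally, compute all parameters to precision $N^{-3}$, identically within each population, and replace zero weights by $N^{-3}$. The network is now fully connected. The probability of each trajectory over one period changes by a factor $1+o(1)$, so the argument is unaffected. The parameters solve one-dimensional equations with nonzero derivative, and $n^{O(1)}$ bits of working precision suffice.

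The reduction takes time $N^{O(1)}=2^{o(n)}$. We also have $\tau\le n^3\le\log^6N$ and

$$(\log N/\log\log N)^2=O(n).$$

For sufficiently small $c$, an algorithm as in Theorem 3 would therefore contradict the randomized ETH. ∎
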